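# Sharp Statistical Error of Numerical Integrators for Underdamped Langevin Dynamics with Nonconvex Potentials and Rough Test Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mean square error of time averages over a general class of numerical integrators for the underdamped Langevin dynamics. The potential is dissipative but need not be convex, and the damping rate is arbitrary. For an integrator of strong order $p\geqslant1$ and an $\alpha$-Hölder test function, the error after $N$ steps of size $h$ is $\mathcal O(h^{2p}+h^{\alpha(2p+1)}+\frac1{Nh})$, up to a logarithm in one borderline case. An example attains all three terms, so the threshold for the full order is $\alpha=\frac{2p}{2p+1}$. The full order nevertheless holds for indicator functions of convex sets when the local error bounds hold in all moments. Stochastic gradient integrators obey the same upper bounds with $p=1$, and the analysis gives the order $h^4$ for BAOAB when $\alpha>\frac43$.

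**Keywords** underdamped Langevin dynamics, discrete Poisson equation, statistical error, discontinuous test function

**MSC2020** 60H35, 65C30

## 1 Introduction

Many quantities in molecular simulation and Bayesian statistics are averages $\pi(f)$ of a test function $f$ under the Boltzmann distribution $\pi\propto e^{-|v|^2/2-U(x)}$ on $\mathbb R^{2d}$. They are commonly computed by discretizing the underdamped Langevin dynamics
$$
\mathrm dx_t=v_t\,\mathrm dt,\qquad \mathrm dv_t=-\nabla U(x_t)\,\mathrm dt-\gamma v_t\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t, \tag{1}
$$
where $\gamma>0$ is the damping rate. An integrator with time step $h$ produces a Markov chain $Z_n=(X_n,V_n)$. Its *statistical error* is $\mathbb E[e^2(N,h)]$, where
$$
e(N,h)=\frac1N\sum_{n=0}^{N-1}f(Z_n)-\pi(f). \tag{2}
$$

Ye and Zhou [1] proved that every integrator of strong order $p$ has statistical error $\mathcal O(h^{2p}+\frac1{Nh})$. Their theorem requires a strongly convex $U$, a large $\gamma$, and a test function with three bounded derivatives. We remove the first two requirements and find how far the third can be relaxed.

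We describe an integrator by a pair $(p,s)$, where $h^s$ is the size of its local error and $h^{p+1}$ is the size of the systematic part (Definition 1). Strong order $p$ implies order $(p,p+\frac12)$. The following informal statements hold for every $\gamma>0$, and the upper bounds hold for dissipative potentials. Full statements are in Sections 5 to 7.

**Theorem 1.** If $f$ is *Hölder continuous* of order $\alpha\in(0,2]$, then, up to a logarithm in two borderline cases,
$$\mathbb E[e^2(N,h)]=\mathcal O\Big(h^{2p}+h^{2\alpha s}+\frac1{Nh}\Big).$$

**Theorem 2.** Let $f$ be *possibly discontinuous*, with oscillation of $\pi$-average $\mathcal O(\delta^\alpha)$ on balls of radius $\delta$. If the local error bounds hold in all moments, the same estimate holds with $h^{2\alpha s-\varepsilon}$ in place of $h^{2\alpha s}$.

**Theorem 3.** *Stochastic gradient* integrators satisfy both estimates with $(p,s)=(1,\frac32)$.

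**Theorem 4.** For every $(p,s,\alpha)$, all three terms in Theorem 1 are *attained*.

The table lists the resulting discretization terms.

| Integrator | $(p,s)$ | Hölder test function | Indicator of a convex set |
|---|---|---|---|
| strong order $p>1$ | $(p,p+\frac12)$ | $h^{2p}$ for $\alpha\geqslant\frac{2p}{2p+1}$ | $h^{2p}$ (with all moments) |
| EM, SG-EM, SG-UBU | $(1,\frac32)$ | $h^2$ for $\alpha>\frac23$ | $h^2$ |
| UBU | $(2,\frac52)$ | $h^4$ for $\alpha\geqslant\frac45$ | $h^4$ |
| BAOAB | $(2,\frac32)$ | $h^4$ for $\alpha>\frac43$ | $h^{3-\varepsilon}$ |

Earlier work follows two main routes. The first compares laws in a Wasserstein distance, which controls Lipschitz test functions. Schuh and Whalley [4] and Lyu, Wang and Yang [5] treat potentials that are strongly convex at infinity. Paulin and Whalley [6] study the Wasserstein bias of stochastic gradient UBU.

The second route is the Poisson equation [7]. For smooth potentials and test functions, it can be combined with Talay's derivative estimates [8], and the bias of splitting schemes such as BAOAB is expanded in [9]. The discrete Poisson solution of [1] needs only two derivatives. Lu, Ye and Zhou [2] use it to obtain explicit constants for UBU-type methods in the convex case. They leave BAOAB untreated, as does [1]. Ye and Zhang [3] prove dimension-free Hessian estimates for the semigroup of (1) and apply them to stochastic gradient UBU. They assume a Lipschitz test function, strong convexity outside a ball, and large damping. Their estimates supply the ingredient that [1] lacks without global convexity, so we do not claim that step alone as new.

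Compared with these works, our main contributions are the exponent $2\min\{p,\alpha s\}$ with its matching lower bound, and the full order for discontinuous test functions. Both concern a whole class of integrators, at any damping rate. On finite time intervals, Bally and Talay [10] treat measurable test functions using the explicit form of the Euler scheme. Avikainen [11] treats functions of bounded variation using the strong error and a density bound for the exact solution. Here the time interval is unbounded and the numerical solution need not have a density. We replace the density bound by an occupation estimate (Lemma 10).

Our results have two limitations. Unlike those of [2, 3], our constants are not explicit in $d$. Also, the lower bound concerns the class of integrators, and a particular integrator may do better.

Section 2 gives the setting. Section 3 treats the order and stability of integrators, and Section 4 the Kolmogorov equation. Sections 5 and 6 prove the upper bounds, and Section 7 proves the lower bound. Auxiliary proofs are in the Appendix.

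## 2 Setup and main ideas

### 2.1 Notations

**Dynamics and integrators.** The solution of (1) is $z_t=(x_t,v_t)$. Its generator is $\mathcal L$, and its semigroup $P_t=e^{t\mathcal L}$ preserves $\pi$. The transition kernel of the integrator is $Q$, and $\mathcal A_Ng=\frac1N\sum_{n<N}g(Z_n)$.

**Norms.** We write $\langle z\rangle=1+|z|$, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. For $w=(w_x,w_v)\in\mathbb R^{2d}$ and a function $g$, set
$$
|w|_t=t^{-3/2}|w_x|+t^{-1/2}|w_v|,\qquad [g]_{t,r}=(P_t|g|^r)^{1/r},
$$
$$
D_tg=t^{3/2}|\nabla g|+t^2|\nabla_v\nabla g|+t^3|\nabla^2g|.
$$
The oscillation $\sup f-\inf f$ over the open ball of radius $\delta$ about $z$ is denoted by $\omega_\delta(z)$. It is lower semicontinuous, hence Borel.

**Constants.** The positive constants $C,c,\lambda,K$ may change from line to line and are independent of $h,N,t,z$. They may depend on $d,\gamma,U$, the constants of the integrator, and exponents that have been fixed. They depend on $f$ only through $\alpha,\ell,L$ below. The same holds for the step size bound $h_0\leqslant1$.

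### 2.2 Assumptions

**A1** $U\in C^3(\mathbb R^d)$, and $\nabla^2U$ and $\nabla^3U$ are bounded.

**A2** $x\cdot\nabla U(x)\geqslant m|x|^2-C_0$ for some $m,C_0>0$.

The test function is always Borel with $|f|\leqslant L\langle z\rangle^\ell$ for some $\ell\geqslant1$. We impose one of two regularity conditions.

**A3** (Hölder continuity, $0<\alpha\leqslant2$.) If $\alpha\leqslant1$, then $|f(z+w)-f(z)|\leqslant L\langle z\rangle^\ell|w|^\alpha$ for $|w|\leqslant1$. If $\alpha>1$, then $f\in C^1$, $|\nabla f|\leqslant L\langle z\rangle^\ell$, and $|\nabla f(z+w)-\nabla f(z)|\leqslant L\langle z\rangle^\ell|w|^{\alpha-1}$ for $|w|\leqslant1$.

**A3′** (Hölder continuity on average, $0<\alpha\leqslant1$.) $\pi(\omega_\delta)\leqslant L\delta^\alpha$ for $0<\delta\leqslant1$.

The last assumption concerns the stochastic gradient $b(x,\omega)$.

**A4** $|b(x,\omega)|\leqslant C(1+|x|)$, $|\nabla b(x,\omega)|\leqslant C$, and $\mathbb E\,b(x,\omega)=\nabla U(x)$.

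Strong convexity outside a ball implies **A2**, and the test functions of [1] satisfy **A3** with $\alpha=2$, $\ell=1$. Under **A2** we have $U\geqslant c|x|^2-C$, so $\pi$ is dominated by a multiple of a Gaussian measure. The $\delta$-neighbourhood of the boundary of a convex set has Gaussian measure at most $C\delta$ [15, §3]. Indicators of convex sets therefore satisfy **A3′** with $\alpha=1$ and a common $L$.

### 2.3 Main idea of the estimate

1. The discrete Poisson solution of [1] reduces $e(N,h)$, up to $\mathcal O((Nh)^{-1/2})$, to the time average of $\sum_{k\geqslant0}(Q-P_h)P_{kh}f$.
2. The term $k=0$ has size $h^{\alpha s}$ for rough $f$. The other terms benefit from the smoothing of $P_{kh}$, and their sum is $\mathcal O(h^p+h^{\alpha s})$.
3. For discontinuous $f$, the terms are large only near the discontinuities. We apply the Poisson equation a second time to bound the time that the chain spends there.
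4. The noise of a stochastic gradient is absorbed into the Brownian motion, which reduces that case to $p=1$.

## 3 Numerical integrator and stability

**Definition 1.** Let $p\geqslant1$ and $\max\{\frac32,\frac{p+1}2\}\leqslant s\leqslant p+\frac12$. An integrator has *order $(p,s)$* if, for every $z$ and all small $h$, there is a coupling of $Z_1\sim Q(z,\cdot)$ and $Y\sim P_h(z,\cdot)$ whose local error $\Delta=Z_1-Y$ has the following properties.

- With $A=Y$ or $A=Z_1$,
$$
\Delta=M_h+N_h+R_h,\qquad \mathbb E M_h=0,\qquad \mathbb E[R_h\,|\,A]=0. \tag{3}
$$
- The accuracy bounds are
$$
\|\Delta\|_4\leqslant Ch^s\langle z\rangle^K,\quad \|M_h\|_4\leqslant Ch^{p+1/2}\langle z\rangle^K,\quad \|N_h\|_4\leqslant Ch^{p+1}\langle z\rangle^K. \tag{4}
$$
- The stability bounds are
$$
\|\Delta\|_4\leqslant Ch\langle z\rangle,\quad |\mathbb E\Delta|\leqslant Ch^{3/2}\langle z\rangle,\quad \|Z_1\|_r\leqslant C_r\langle z\rangle\ \text{ for all }r\geqslant1. \tag{5}
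$$

The order holds *with all moments* if (4) holds in every $L^r$, with $C,K$ depending on $r$.

**Remark 1.** Strong order $p\geqslant1$ in the sense of [1, Definition 1] implies order $(p,p+\frac12)$ with $R_h=0$. The new term $R_h$ may be much larger than $M_h$, because it affects expectations only through its square. This effect is used for stochastic gradients in [1], and for the finite-time weak error of the randomized midpoint method in [13].

Put $\bar z=(x+hv,v)$. Since $\|v_t-v\|_r\leqslant C_rh^{1/2}\langle z\rangle$ for $t\leqslant h$, and $s\geqslant\frac32$, we have
$$
\big\|\,|Y-\bar z|_h+|\Delta|_h\big\|_4\leqslant C\langle z\rangle^K. \tag{6}
$$
With all moments, (6) holds in every $L^r$.

To write the examples, let $\mathcal E(t)=e^{-\gamma t}$, $\mathcal F(t)=(1-e^{-\gamma t})/\gamma$, and
$$
G=\sqrt{2\gamma}\int_0^h\mathcal E(h-u)\,\mathrm dB_u,\qquad I_t=\sqrt{2\gamma}\int_0^t\mathcal F(t-u)\,\mathrm dB_u .
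$$

**Definition 2.** One step from $(x,v)$ is given as follows.

1. *Euler–Maruyama (EM):*
$$X_1=x+hv,\qquad V_1=v-h\nabla U(x)-\gamma hv+\sqrt{2\gamma}B_h.$$
2. *UBU*, with $y=x+\mathcal F(\frac h2)v+I_{h/2}$:
$$X_1=x+\mathcal F(h)v-h\mathcal F(\tfrac h2)\nabla U(y)+I_h,\qquad V_1=\mathcal E(h)v-h\mathcal E(\tfrac h2)\nabla U(y)+G.$$
3. *BAOAB*, with $v'=v-\frac h2\nabla U(x)$ and $v''=\mathcal E(h)v'+G$:
$$X_1=x+\tfrac h2(v'+v''),\qquad V_1=v''-\tfrac h2\nabla U(X_1).$$

**Lemma 1.** Assume **A1**. With all moments, EM has order $(1,\frac32)$, UBU has order $(2,\frac52)$, and BAOAB has order $(2,\frac32)$.

For stability we use the Lyapunov function of [17],
$$
\mathcal H=\tfrac12|v|^2+U(x)-\inf U+\tfrac\gamma2x\cdot v+\tfrac{\gamma^2}4|x|^2+1,
$$
which is comparable to $\langle z\rangle^2$. In Lemmas 2 to 10 we assume **A1**, **A2**, an integrator of order $(p,s)$, and $h\leqslant h_0$.

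**Lemma 2.** For each $r\geqslant1$, with constants and $h_0$ depending on $r$,
$$
P_t\mathcal H^r\leqslant e^{-ct}\mathcal H^r+C\min\{t,1\},\qquad Q\mathcal H^r\leqslant(1-ch)\mathcal H^r+Ch. \tag{7}
$$
Consequently $P_t\langle\cdot\rangle^{2r}(z)$ and $Q^n\langle\cdot\rangle^{2r}(z)$ are at most $C\langle z\rangle^{2r}$, uniformly in $t$ and $n$.

Each proof below uses the bound on $Q$ for finitely many $r$. The next lemma allows us to start the chain in a bounded set, so the value of $K$ does not affect the moments required of $Z_0$. Set
$$
\mathcal V=\frac1{Nh}+\frac{\mathbb E\langle Z_0\rangle^{2\ell}}{(1+Nh)^2}. \tag{8}
$$

**Lemma 3.** There is a bounded set $\mathcal B$, independent of $h$, with the following property. Suppose that for some $a\geqslant0$ we have $\|e(N,h)\|_2\leqslant C(a+(Nh)^{-1/2})$ for all $N\geqslant1/h$ and all deterministic $Z_0\in\mathcal B$. Then $\mathbb E[e^2(N,h)]\leqslant C(a^2+\mathcal V)$ for all $N\geqslant1$ and all initial distributions.

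## 4 Estimate of the Kolmogorov equation

### 4.1 Estimate for short times

**Lemma 4.** Let $0<t\leqslant1$ and $r>1$, and let $g$ be Borel with polynomial growth. Then $P_tg\in C^2$, and
$$
P_t|g|(z+w)\leqslant C_r[g]_{t,r}(z)\quad\text{whenever }|w|_t\leqslant1, \tag{9}
$$
$$
t^{1/2}|\nabla_vP_tg|+D_tP_tg\leqslant C_r[g]_{t,r}. \tag{10}
$$
If $g\in C^1$, respectively $g\in C^2$, and its derivatives have polynomial growth, then
$$
D_tP_tg\leqslant C_rt^{3/2}[\nabla g]_{t,r}, \tag{11}
$$
$$
|\nabla^2P_tg|\leqslant CP_t(|\nabla g|+|\nabla^2g|). \tag{12}
$$

The proof uses the coupling by change of measure of Guillin and Wang [12], to whom Harnack and gradient inequalities of this type are due. The supremum norm versions of (11) and (12) are in [3]. We need the pointwise form because it records where $g$ is large.

### 4.2 Estimate for long times

We use Harris' theorem in the following form [18, Theorem 1.5]. Suppose that $P_t\mathcal H\leqslant e^{-ct}\mathcal H+C$. Suppose also that on each sublevel set of $\mathcal H$, any two laws $P_1(z,\cdot)$ and $P_1(z',\cdot)$ have a common part whose mass is bounded below. Then the invariant distribution $\pi$ is unique, and $\|P_t(z,\cdot)-\pi\|_{\rm TV}\leqslant Ce^{-\lambda t}\mathcal H(z)$.

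**Lemma 5.** If $g$ is Borel and $|g|\leqslant\langle z\rangle^\ell$, then
$$
|P_tg-\pi(g)|\leqslant Ce^{-\lambda t}\langle z\rangle^K\ \ (t\geqslant0),\qquad D_1P_tg\leqslant Ce^{-\lambda t}\langle z\rangle^K\ \ (t\geqslant1).
$$

## 5 Analysis of statistical error with deterministic gradients

This section uses the integrator only through Definition 1. By Lemma 3, in the lemmas and proofs of this section we take $Z_0\in\mathcal B$ deterministic and $Nh\geqslant1$.

### 5.1 The discrete Poisson solution

For a Borel function $g$ with $|g|\leqslant C\langle z\rangle^\ell$, define the discrete Poisson solution of [1] and its defect by
$$
\phi_h=h\sum_{k\geqslant0}\big(P_{kh}g-\pi(g)\big),\qquad \beta_g=\frac{(Q-P_h)\phi_h}h=\sum_{k\geqslant0}(Q-P_h)P_{kh}g. \tag{13}
$$

**Lemma 6.** $\|\mathcal A_Ng-\pi(g)-\mathcal A_N\beta_g\|_2\leqslant C(Nh)^{-1/2}$.

This requires no regularity of $g$. To estimate $\beta_g$, let $\mathcal T$ be the random triangle with vertices $\bar z,Y,Z_1$, and put
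$$
\Lambda u=h^{p+1}\big(|\nabla u|+|\nabla_v\nabla u|\big)+(h^{p+2}+h^{2s})|\nabla^2u|.
$$

**Lemma 7.** There is a random variable $\Xi\geqslant0$ with $\|\Xi\|_2\leqslant C\langle z\rangle^K$ such that
$$
|(Q-P_h)u(z)|\leqslant\mathbb E\Big[\Xi\,\sup_{\mathcal T}\Lambda u\Big] \tag{14}
$$
for every $u\in C^2$ whose derivatives have polynomial growth. With all moments, the bound on $\Xi$ holds in every $L^r$.

In particular, a bound $\Lambda u\leqslant a\langle z\rangle^K$ gives $|(Q-P_h)u|\leqslant Ca\langle z\rangle^{K}$ with a larger $K$. For $h\leqslant t\leqslant1$ we have
$$
\Lambda u\leqslant C\kappa(t)D_tu,\qquad \kappa(t):=h^{p+1}t^{-2}+h^{2s}t^{-3}. \tag{15}
$$
Since $2s\geqslant p+1$, Lemma 5 gives
$$
\sum_{kh>1}|(Q-P_h)P_{kh}g|\leqslant Ch^p\langle z\rangle^K. \tag{16}
$$
The terms with $h\leqslant kh\leqslant1$ lead to the sum
$$
S(\alpha)=\sum_{1\leqslant k\leqslant1/h}\Big(h^{p+1}(kh)^{\frac32\min\{\alpha,1\}-2}+h^{2s}(kh)^{\frac32\alpha-3}\Big).
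$$
We call $(p,s,\alpha)$ *borderline* if it equals $(1,\frac32,\frac23)$ or $(2,\frac32,\frac43)$.

**Lemma 8.** For $0<\alpha\leqslant2$ we have $S(\alpha)\leqslant C(h^p+h^{\alpha s})$, except in the borderline cases, where $S(\alpha)\leqslant Ch^p\log(2/h)$.

### 5.2 Statistical error for Hölder test functions

**Theorem 1.** Assume **A1**, **A2**, **A3**, and let $\gamma>0$. Suppose the integrator has order $(p,s)$. There are $C,h_0>0$ such that for $0<h\leqslant h_0$, all $N\geqslant1$ and every initial distribution,
$$
\mathbb E[e^2(N,h)]\leqslant C\bigg(h^{2p}+h^{2\alpha s}+\frac1{Nh}+\frac{\mathbb E\langle Z_0\rangle^{2\ell}}{(1+Nh)^2}\bigg). \tag{17}
$$
In the borderline cases, $h^{2p}$ is multiplied by $\log^2(2/h)$.

*Proof of Theorem 1. Statistical error for Hölder test functions.*

By Lemmas 2, 3, 6 and 8, it suffices to prove
$$|\beta_f|\leqslant C\big(h^p+h^{\alpha s}+S(\alpha)\big)\langle z\rangle^K.$$
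The terms with $kh>1$ are covered by (16).

1. *The term $k=0$.* If $\alpha\leqslant1$, then $|f(Z_1)-f(Y)|\leqslant C|\Delta|^\alpha(\langle Y\rangle+\langle Z_1\rangle)^\ell$. If $\alpha>1$, the same bound holds for $|f(Z_1)-f(Y)-\nabla f(A)\cdot\Delta|$, and (3) gives
$$|\mathbb E[\nabla f(A)\cdot\Delta]|=|\mathbb E[\nabla f(A)\cdot(M_h+N_h)]|\leqslant Ch^{p+1/2}\langle z\rangle^K.$$
In both cases $|(Q-P_h)f|\leqslant C(h^{\alpha s}+h^p)\langle z\rangle^K$.

2. *The terms $t=kh\in[h,1]$ when $\alpha\leqslant1$.* Let $\delta=t^{3/2}$, and let $f_\delta$ be the convolution of $f$ with a standard mollifier supported in the ball of radius $\delta$. Then $|f-f_\delta|+\delta|\nabla f_\delta|\leqslant C\omega_\delta$. Apply (10) to $f-f_\delta$ and (11) to $f_\delta$ to get
$$
D_tP_tf\leqslant C_r[\omega_{t^{3/2}}]_{t,r}. \tag{18}
$$
This inequality does not use **A3**. Under **A3** its right side is at most $Ct^{3\alpha/2}\langle z\rangle^\ell$. By (14) and (15), these terms sum to at most $CS(\alpha)\langle z\rangle^K$.

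3. *The same terms when $\alpha>1$.* By (11), $|\nabla P_tf|+|\nabla_v\nabla P_tf|\leqslant Ct^{-1/2}\langle z\rangle^\ell$. Moreover,
$$|\nabla(f-f_\delta)|\leqslant C\delta^{\alpha-1}\langle z\rangle^\ell,\qquad |\nabla f_\delta|+|\nabla^2f_\delta|\leqslant C\delta^{\alpha-2}\langle z\rangle^\ell.$$
Applying (11) to $f-f_\delta$ and (12) to $f_\delta$ gives $|\nabla^2P_tf|\leqslant Ct^{3\alpha/2-3}\langle z\rangle^\ell$. Since $h\,t^{3\alpha/2-3}\leqslant t^{-1/2}$, we obtain
$$\Lambda P_tf\leqslant C\big(h^{p+1}t^{-1/2}+h^{2s}t^{3\alpha/2-3}\big)\langle z\rangle^\ell.$$
By (14), the sum is again at most $CS(\alpha)\langle z\rangle^K$. $\blacksquare$

For $p\geqslant1$, the case $\alpha=2$, $\ell=1$, $s=p+\frac12$ contains Theorems 2 and 3 of [1], and it needs only a second moment of $Z_0$.

### 5.3 Statistical error for discontinuous test functions

In this subsection the order holds with all moments. Fix $\varepsilon\in(0,\frac12)$ and $\theta\in[1-\varepsilon/p,1)$, and put
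$$
k_0=\lceil h^{-\varepsilon}\rceil,\qquad \tau=k_0h,\qquad \eta=h^p+(Nh)^{-1/2}.
$$
We take $h$ so small that $\tau\leqslant1$. Since $p\geqslant1$ and $s\geqslant\frac32$,
$$
\sum_{k\geqslant k_0}\kappa(kh)\leqslant C\big(h^{p-1}k_0^{-1}+h^{2s-3}k_0^{-2}\big)\leqslant Ch^\varepsilon. \tag{19}
$$
We measure the time spent in regions of small mass by
$$
\Theta(a)=\sup_{g\in\mathcal G_a}\|\mathcal A_NP_\tau g\|_2,\qquad \mathcal G_a=\{g\text{ Borel}:0\leqslant g\leqslant\langle z\rangle^\ell,\ \pi(g)\leqslant a\}.
$$
This quantity is finite by Lemma 2.

**Lemma 9.** Let $\tau\leqslant t\leqslant1$ and $g\in\mathcal G_a$. If $u\in C^2$ satisfies $D_tu\leqslant C_r[g]_{t,r}$ for every $r>1$, then
$$
\|\mathcal A_N(Q-P_h)u\|_2\leqslant C\kappa(t)\big(\Theta(a)^\theta+h^p\big).
$$

The next estimate bounds $\Theta$ in terms of itself, as in smoothing proofs of the central limit theorem over convex sets [16].

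**Lemma 10.** $\Theta(a)\leqslant2a+C\eta$ for all $a\geqslant0$, with $C$ independent of $a$.

*Proof of Lemma 10. Occupation estimate.*

Let $g\in\mathcal G_a$ and apply Lemma 6 to $P_\tau g$. Its defect is $\sum_{k\geqslant k_0}(Q-P_h)P_{kh}g$. By (10), Lemma 9 applies to each term with $kh\leqslant1$. Using (16) and (19), and taking the supremum over $g$, we get
$$
\Theta(a)\leqslant a+C\eta+Ch^\varepsilon\Theta(a)^\theta .
$$
By Young's inequality, the last term is at most $\frac12\Theta(a)+Ch^{\varepsilon/(1-\theta)}$. Since $\varepsilon/(1-\theta)\geqslant p$, the claim follows. $\blacksquare$

**Theorem 2.** Assume **A1**, **A2**, **A3′**, and let $\gamma>0$. Suppose the integrator has order $(p,s)$ with all moments. For every $\varepsilon>0$ there are $C,h_0>0$ such that for $0<h\leqslant h_0$, all $N\geqslant1$ and every initial distribution,
$$
\mathbb E[e^2(N,h)]\leqslant C\big(h^{2p}+h^{2\alpha s-\varepsilon}+\mathcal V\big),
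$$
where $\mathcal V$ is defined in (8). If $\alpha s>p$, this gives the bound $C(h^{2p}+\mathcal V)$. In particular, when $s=p+\frac12$, the latter bound holds uniformly over indicators of convex sets.

*Proof of Theorem 2. Statistical error for discontinuous test functions.*

Choose $\theta$ as above with $\alpha\theta\ne\frac23$, and write
$$
e(N,h)=\underbrace{\mathcal A_N(f-Q^{k_0}f)}_{e_1}+\underbrace{\mathcal A_N(Q^{k_0}f-P_\tau f)}_{e_2}+\underbrace{\mathcal A_NP_\tau f-\pi(f)}_{e_3}.
$$
By **A3′** and the growth bound on $f$, there is a $C$ such that $\omega_\delta/C\in\mathcal G_{\delta^\alpha}$ for all $\delta\leqslant1$.

1. *Estimate for $e_1$.* Put $\xi_n=f(Z_{n+k_0})-Q^{k_0}f(Z_n)$. Then
$$Ne_1=\sum_{n<N}\big(f(Z_n)-f(Z_{n+k_0})\big)+\sum_{n<N}\xi_n.$$
The first sum reduces to $2k_0$ terms. By the Markov property, $\mathbb E[\xi_n\xi_j]=0$ when $|n-j|\geqslant k_0$. Lemma 2 and $k_0\leqslant1/h\leqslant N$ give
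$$\|e_1\|_2\leqslant C\big(k_0/N+\sqrt{k_0/N}\big)\leqslant C\eta.$$

2. *Estimate for $e_2$.* Let $\rho=h^{s-\varepsilon}$, so that $k_0\rho\leqslant\tau\leqslant1$. Let $f^{(j)}(z)$ be the supremum of $f$ over the open ball of radius $j\rho$ about $z$, with $f^{(0)}=f$. For $t\leqslant1$ the flow of (1) is pathwise Lipschitz with a deterministic constant $C_*$. Hence, on the event $\{C_*|\Delta|<\rho\}$,
$$P_{jh}f^{(j)}(Z_1)\leqslant P_{jh}f^{(j+1)}(Y),\qquad 0\leqslant j<k_0.$$
By Markov's inequality with a high moment, the complementary event has probability at most $Ch^{2p+2}\langle z\rangle^K$. The Cauchy–Schwarz inequality then gives
$$QP_{jh}f^{(j)}\leqslant P_{(j+1)h}f^{(j+1)}+Ch^{p+1}\langle z\rangle^K.$$
Apply $Q^{k_0-j-1}$ and chain these inequalities over $j$, using Lemma 2. The result is $Q^{k_0}f\leqslant P_\tau f^{(k_0)}+Ch^p\langle z\rangle^K$. The same argument applies to $-f$, so
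$$|Q^{k_0}f-P_\tau f|\leqslant P_\tau\omega_{k_0\rho}+Ch^p\langle z\rangle^K.$$
Since $k_0\rho\leqslant2h^{s-2\varepsilon}$, Lemma 10 yields $\|e_2\|_2\leqslant C(h^{\alpha s-2\varepsilon}+\eta)$.

3. *Estimate for $e_3$.* Apply Lemma 6 to $P_\tau f$. For $t=kh\in[\tau,1]$, inequality (18) allows us to use Lemma 9 with $u=P_tf$ and $a=t^{3\alpha/2}$. With (16), (19) and Lemma 10, this gives
$$
\|e_3\|_2\leqslant C\eta+C\sum_{k_0\leqslant k\leqslant1/h}\kappa(kh)\big((kh)^{3\alpha\theta/2}+\eta^\theta\big)\leqslant C\big(\eta+S(\alpha\theta)+h^\varepsilon\eta^\theta\big).
$$
Here $h^\varepsilon\leqslant h^{p(1-\theta)}\leqslant\eta^{1-\theta}$. Also $\alpha\theta s\geqslant\alpha s-2\varepsilon$, because $s\leqslant2p$. Lemma 8 therefore gives $\|e_3\|_2\leqslant C(h^{\alpha s-2\varepsilon}+\eta)$.

Add the three estimates, apply Lemma 3, and replace $\varepsilon$ by $\varepsilon/4$. $\blacksquare$

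## 6 Analysis of statistical error with stochastic gradients

### 6.1 Stochastic gradient numerical integrators

A stochastic gradient integrator replaces $\nabla U$ by $b(\cdot,\omega)$, with a new independent $\omega$ at each step. Let $\tilde Z_1$ be one such step from $z$. Let $\tilde z_t$ solve (1) from $z$ with the same Brownian motion and with $b(\cdot,\omega)$ in place of $\nabla U$.

**Definition 3.** The integrator is *admissible* if its full gradient version $Z_1$ has some order $(p,s)$, and
$$
\mathbb E\tilde Z_1=\mathbb EZ_1,\qquad \|\tilde Z_1-\tilde z_h\|_4\leqslant Ch^{3/2}\langle z\rangle,\qquad \|\tilde Z_1\|_r\leqslant C_r\langle z\rangle\ \text{ for all }r\geqslant1. \tag{20}
$$
It is admissible *with all moments* if the middle bound holds in every $L^r$.

Every stochastic gradient integrator of strong order $p\geqslant1$ in the sense of [1, Section 6] is admissible.

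**Lemma 11.** Assume **A1**, **A4**. An admissible integrator has order $(1,\frac32)$, and this holds with all moments if admissibility does. The stochastic gradient versions SG-EM and SG-UBU are admissible with all moments.

Under the synchronous coupling the local error has size $h$. We reduce it to $h^{3/2}$ by driving the exact solution with an innovation process. Absorbing the gradient noise into the Gaussian noise is an idea found in [14, 6].

### 6.2 Analysis of the statistical error

**Theorem 3.** Assume **A1**, **A2**, **A4**, and let $\gamma>0$. For an admissible integrator and $h\leqslant h_0$, under **A3**,
$$
\mathbb E[e^2(N,h)]\leqslant C\big(h^2+h^{3\alpha}+\mathcal V\big),
$$
with $h^2\log^2(2/h)$ in place of $h^2$ when $\alpha=\frac23$. If the integrator is admissible with all moments, then under **A3′** the error is at most $C(h^2+h^{3\alpha-\varepsilon}+\mathcal V)$, with $C,h_0$ depending on $\varepsilon>0$.

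*Proof of Theorem 3. Statistical error with stochastic gradients.*

The numerical solution is a Markov chain, and it has order $(1,\frac32)$ by Lemma 11. Apply Theorems 1 and 2. $\blacksquare$

Unlike [1, Theorem 4], this result places no drift condition on the individual forces $b(\cdot,\omega)$.

## 7 Sharpness of the statistical error

**Theorem 4.** Let $d=1$, $U(x)=x^2/2$, $\gamma>0$ and $0<\alpha\leqslant2$. For every $(p,s)$ allowed in Definition 1, there are an integrator of order $(p,s)$ with all moments and test functions $f_h$ such that, from $Z_0=0$,
$$
\mathbb E[e^2(N,h)]\geqslant c\Big(h^{2p}+h^{2\alpha s}+\frac1{Nh}\Big)\qquad\text{for }h\leqslant h_0,\ Nh\geqslant C.
$$
The functions $f_h$ satisfy **A3** with $\ell=1$ and with $L$ independent of $h$. If $s=p+\frac12$, the integrator has strong order $p$ in the sense of [1].

*Proof of Theorem 4. Lower bound by random rounding.*

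Let $\delta$ be the largest power of $2$ not exceeding $h^s$. Let $\zeta$ be uniform on $[0,1]$ and independent of the exact step $Y=(x_h,v_h)$. Define
$$
X_1=x_h,\qquad V_1=\delta\big\lfloor(v_h+h^{p+1})/\delta+\zeta\big\rfloor .
$$
Then $\Delta=(0,h^{p+1})+R_h$, where $|R_h|\leqslant h^s$ and $\mathbb E[R_h|Y]=0$. This verifies Definition 1. If $s=p+\frac12$, the term $R_h$ can serve as $M_h$, which gives strong order $p$.

Fix a smooth $1$-periodic function $\psi$ with $\psi(0)=1$ and $\int_0^1\psi=0$, and set
$$f_h(x,v)=x+\delta^\alpha\psi(v/\delta).$$
These functions satisfy **A3** uniformly in $h$. Every $V_n$ lies in $\delta\mathbb Z$, whereas $\pi(\psi(v/\delta))\to0$ as $h\to0$. Thus
$$e(N,h)=\frac1N\sum_{n<N}X_n+(1+o(1))\delta^\alpha,$$
where $o(1)$ is deterministic and independent of $N$.

Let $\mathsf A=\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}$. The chain satisfies $Z_{n+1}=e^{h\mathsf A}Z_n+(0,h^{p+1})+\xi_n$, where the $\xi_n$ are martingale differences. The row vector $a_h=h(1,0)(I-e^{h\mathsf A})^{-1}$ converges to $(\gamma,1)$, and $hX_n=a_h(Z_n-e^{h\mathsf A}Z_n)$. Summing over $n$ gives
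$$
e(N,h)=(1+o(1))(h^p+\delta^\alpha)+\frac1{Nh}\sum_{n<N}a_h\xi_n-\frac{a_hZ_N}{Nh}.
$$
The Gaussian and rounding parts of $\xi_n$ are uncorrelated, so $\mathbb E(a_h\xi_n)^2\geqslant2\gamma h(1+o(1))$. The sum of the first two terms therefore has $L^2$ norm at least $c(h^p+h^{\alpha s}+(Nh)^{-1/2})$. By Lemma 2, the last term has norm at most $C/(Nh)$, which is absorbed when $Nh$ is large. $\blacksquare$

**Remark 2.** The example has three further consequences.

1. If $\alpha s<p$, the uniform boundedness principle gives a single $f$ satisfying **A3** for which the error is not $\mathcal O(h^{2p}+\frac1{Nh})$.
2. For $\alpha\leqslant1$, **A3** implies **A3′** with a larger $L$. Hence Theorem 2 is sharp up to $\varepsilon$.
3. If $f$ is the indicator of $\{v\in\mathbb Q\}$, then $e(N,h)=1$. No convergence result for this class can cover all bounded Borel test functions.

## 8 Conclusion

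Over integrators of order $(p,s)$, the discretization part of the statistical error has exponent $2\min\{p,\alpha s\}$. This holds for dissipative potentials at every damping rate. With all moments, the exponent is unchanged, up to an arbitrarily small loss, when the regularity $\alpha\leqslant1$ is measured only on average under $\pi$. We have not determined the exact logarithmic factor in the two borderline cases, or the dependence of the constants on the dimension.

## Appendix  Additional proofs for Sections 3 to 6

*Proof of Lemma 1. Orders of the three integrators.*

Write $O(h^a)$ for a random variable whose $L^r$ norm is at most $C_rh^a\langle z\rangle^K$ for every $r$. The exact solution satisfies
$$
x_h=x+\mathcal F(h)v-\int_0^h\chi_1(t)\,\mathrm dt+I_h,\qquad v_h=\mathcal E(h)v-\int_0^h\chi_2(t)\,\mathrm dt+G,
$$
where $\chi_1(t)=\mathcal F(h-t)\nabla U(x_t)$ and $\chi_2(t)=\mathcal E(h-t)\nabla U(x_t)$.

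The exact step minus the EM step is the centred Gaussian vector $(I_h,G-\sqrt{2\gamma}B_h)=O(h^{3/2})$ plus a remainder $O(h^2)$. By their formulas, UBU and BAOAB also differ from EM by $O(h^{3/2})$. These bounds hold with $K=1$ and use only that the force is Lipschitz. They prove (5) for all three integrators, and the order of EM.

Next, $x_t=x+tv+I_t+O(h^2)$ for $t\leqslant h$. By Taylor's formula and **A1**,
$$
\chi_1(t)=(h-t)\nabla U(x)+O(h^2),
$$
$$
\chi_2(t)=(1-\gamma(h-t))\nabla U(x)+\nabla^2U(x)(tv+I_t)+O(h^2).
$$
The midpoint and trapezoidal rules are exact on affine functions. For either rule, the error for $\int\chi_1$ is therefore $O(h^3)$. The error for $\int\chi_2$ is a centred term $O(h^{5/2})$, linear in $(I_t)$, plus $O(h^3)$.

For UBU we have $y=x_{h/2}+O(h^2)$. So UBU applies the midpoint rule up to $O(h^3)$, and it has order $(2,\frac52)$ with $R_h=0$.

For BAOAB, $\frac h2(1+\mathcal E(h))=\mathcal F(h)+O(h^3)$ gives $X_1-x_h=\frac h2G-I_h+O(h^3)$. In each coordinate, $\operatorname{Cov}(I_h,G)=\gamma\mathcal F(h)^2$ and $\operatorname{Var}G=1-e^{-2\gamma h}$. Hence
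$$\mathbb E[I_h|G]=\gamma^{-1}\tanh(\gamma h/2)\,G=\tfrac h2G+O(h^3).$$
Put $R=\mathbb E[I_h|G]-I_h=O(h^{3/2})$. Then $X_1-x_h=R+O(h^3)$, and $\mathbb E[R|Z_1]=0$ because $Z_1$ is a function of $G$. The velocity error is the trapezoidal error for $\int\chi_2$ plus
$$-\tfrac h2\big(\nabla U(X_1)-\nabla U(x_h)\big)=-\tfrac h2\nabla^2U(x)R+O(h^3).$$
It is thus a centred term $O(h^{5/2})$ plus $O(h^3)$. Taking $R_h=(R,0)$ and $A=Z_1$ gives order $(2,\frac32)$. $\blacksquare$

*Proof of Lemma 2. Moment bounds at every damping rate.*

A direct computation and **A2** give
$$\mathcal L\mathcal H=-\tfrac\gamma2|v|^2-\tfrac\gamma2x\cdot\nabla U(x)+\gamma d\leqslant-c\mathcal H+C.$$
Let $W=\mathcal H^r$. Since $|\nabla_v\mathcal H|^2\leqslant C\mathcal H$, we also have $\mathcal LW\leqslant-cW+C$. This gives the first bound in (7).

Next, $|\nabla W|\leqslant C\langle z\rangle^{2r-1}$ and $|\nabla^2W|\leqslant C\langle z\rangle^{2r-2}$. Therefore
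$$
|(Q-P_h)W(z)|\leqslant|\nabla W(z)|\,|\mathbb E\Delta|+C\,\mathbb E\Big[|\Delta|\big(|\Delta|+|Y-z|\big)\big(\langle z\rangle+|Y|+|Z_1|\big)^{2r-2}\Big].
$$
Use (5), the bound $\|Y-z\|_4\leqslant Ch^{1/2}\langle z\rangle$, and Hölder's inequality with exponents $4,4,2$. The right side is then at most $Ch^{3/2}W(z)$. For small $h$ this proves the second bound in (7), and iteration gives the moment bounds. $\blacksquare$

*Proof of Lemma 3. Reduction to bounded initial states.*

Let $W=\mathcal H^\ell$ and $\bar f=f-\pi(f)$. By (7), $QW\leqslant(1-ch)W$ outside a large sublevel set $\mathcal B$ of $W$, with a smaller $c$. Let $\nu$ be the first entrance time into $\mathcal B$. Then $\mathbb E[W(Z_n);\nu>n]\leqslant e^{-cnh}\mathbb EW(Z_0)$. Since $\bar f^2\leqslant CW$, Minkowski's inequality gives
$$
\Big\|\sum_{n<\min\{\nu,N\}}\bar f(Z_n)\Big\|_2\leqslant C\min\{N,1/h\}\,\big(\mathbb E\langle Z_0\rangle^{2\ell}\big)^{1/2}.
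$$
From a point of $\mathcal B$, the sum of the first $n$ values of $\bar f$ has $L^2$ norm at most $C(na+\sqrt{n/h})$. This is the hypothesis when $nh\geqslant1$, and it follows from Lemma 2 when $nh<1$. The bound increases with $n$. By the strong Markov property, the sum over $\nu\leqslant n<N$ therefore has norm at most $C(Na+\sqrt{N/h})$. Add the two bounds and divide by $N$. $\blacksquare$

*Proof of Lemma 4. Pointwise smoothing estimates.*

The tangent process $J_u=\nabla_zz_u$ solves
$$\dot J_u=\begin{pmatrix}0&I\\-\nabla^2U(x_u)&-\gamma I\end{pmatrix}J_u,\qquad J_0=I.$$
By **A1** and Gronwall's inequality, $J_u$ and $\nabla_zJ_u$ are bounded by a deterministic constant for $u\leqslant1$. Differentiating $\mathbb Eg(z_t)$ gives (12), as well as
$$\nabla P_tg=\mathbb E[J_t^{\rm T}\nabla g(z_t)],\qquad|\nabla P_tg|\leqslant CP_t|\nabla g|.$$

Given $w$, define for $0\leqslant u\leqslant t$
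$$
q_u=(1-u/t)^2\big((1+2u/t)w_x+uw_v\big),\qquad \vartheta_u=\frac{\ddot q_u+\gamma\dot q_u+\nabla U(x_u+q_u)-\nabla U(x_u)}{\sqrt{2\gamma}}.
$$
The process $(x_u+q_u,v_u+\dot q_u)$ starts at $z+w$ and ends at $z_t$. It solves (1) driven by $B_u+\int_0^u\vartheta$. Moreover $\int_0^t|\vartheta_u|^2\mathrm du\leqslant C|w|_t^2$ surely. Let
$$\Psi=\exp\Big(-\int_0^t\vartheta_u\cdot\mathrm dB_u-\frac12\int_0^t|\vartheta_u|^2\,\mathrm du\Big),$$
and let $J^w$ solve the tangent equation along $x_u+q_u$. Girsanov's theorem gives
$$
P_tg(z+w)=\mathbb E[\Psi g(z_t)],\qquad \nabla P_tg(z+w)=\mathbb E[\Psi(J_t^w)^{\rm T}\nabla g(z_t)], \tag{21}
$$
where the second identity is for $g\in C^1$.

Suppose $|w|_t\leqslant1$, and let $r'$ be the exponent conjugate to $r$. The Burkholder–Davis–Gundy inequality gives $\|\Psi-1\|_{r'}\leqslant C_r|w|_t$. Gronwall's inequality gives $|J_t^w-J_t|\leqslant C\sup|q_u|\leqslant C|w|_t$. Hölder's inequality in (21) now yields (9) and
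$$
|P_tg(z+w)-P_tg(z)|\leqslant C_r|w|_t[g]_{t,r}(z), \tag{22}
$$
$$
|\nabla P_tg(z+w)-\nabla P_tg(z)|\leqslant C_r|w|_t[\nabla g]_{t,r}(z). \tag{23}
$$

By (22), $P_tg$ is continuous for Borel $g$. By **A1**, $\Psi$ and $J_t^w$ are differentiable at $w=0$ in every $L^r$, and their derivatives are $L^r$-continuous in $z$. Hence (21) shows that $P_t$ maps $C^0$ into $C^1$ and $C^1$ into $C^2$, within the classes of polynomial growth. Writing $P_t=P_{t/3}^3$ proves $P_tg\in C^2$.

Letting $w\to0$ in (23) and using the bound on $|\nabla P_tg|$ proves (11). Letting $w\to0$ in (22) gives
$$t^{3/2}|\nabla_xP_tg|+t^{1/2}|\nabla_vP_tg|\leqslant C_r[g]_{t,r}.$$
Finally, apply (11) at time $t/2$ to $P_{t/2}g$, and use this bound at time $t/2$. Since $[[g]_{t/2,r}]_{t/2,r}=[g]_{t,r}$, we obtain (10). $\blacksquare$

*Proof of Lemma 5. Exponential decay.*

The first identity in (21) holds for every $w$. It shows that $P_1(z,\cdot)$ and $P_1(z+w,\cdot)$ have a common part of mass at least
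$$\mathbb E\min\{\Psi,1\}\geqslant e^{-\mathbb E|\log\Psi|}\geqslant e^{-C(|w|+|w|^2)}.$$
Together with (7), this verifies the hypotheses of Harris' theorem. By the Cauchy–Schwarz inequality,
$$
|P_tg(z)-\pi(g)|^2\leqslant C\|P_t(z,\cdot)-\pi\|_{\rm TV}\big(P_tg^2(z)+\pi(g^2)\big),
$$
which gives the first claim. For the second, apply (10) at time $1$ to $P_{t-1}g-\pi(g)$. $\blacksquare$

*Proof of Lemma 6. Fluctuation of the time average.*

By Lemma 5, $|\phi_h|\leqslant C\langle z\rangle^K$ and $\phi_h-P_h\phi_h=h(g-\pi(g))$. Therefore
$$
\mathcal A_Ng-\pi(g)-\mathcal A_N\beta_g=\frac{\phi_h(Z_0)-\phi_h(Z_N)}{Nh}+\frac1{Nh}\sum_{n<N}\big(\phi_h(Z_{n+1})-Q\phi_h(Z_n)\big).
$$
The first term has $L^2$ norm at most $C/(Nh)$.

Write $\phi_h=h(g-\pi(g))+\hat\phi_h$. Summing (10) and the bound of Lemma 5 over $k\geqslant1$ gives
$$|\nabla_x\hat\phi_h|\leqslant Ch^{-1/2}\langle z\rangle^K,\qquad|\nabla_v\hat\phi_h|\leqslant C\langle z\rangle^K.$$
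By (6), one step from $z$ then satisfies $\|\phi_h(Z_1)-\phi_h(\bar z)\|_2\leqslant Ch^{1/2}\langle z\rangle^K$. So the martingale differences in the sum have conditional variance at most $Ch\langle Z_n\rangle^K$. By orthogonality and Lemma 2, their sum has $L^2$ norm at most $C\sqrt{Nh}$. $\blacksquare$

*Proof of Lemma 7. One-step weak error.*

Since $A$ is an endpoint of the segment from $Y$ to $Z_1$,
$$|u(Z_1)-u(Y)-\nabla u(A)\cdot\Delta|\leqslant|\Delta|^2\sup_{\mathcal T}|\nabla^2u|.$$
By (3), and because $\bar z$ is deterministic,
$$
\mathbb E[\nabla u(A)\cdot\Delta]=\mathbb E[\nabla u(A)\cdot N_h]+\mathbb E\big[(\nabla u(A)-\nabla u(\bar z))\cdot M_h\big].
$$
Moreover,
$$|\nabla u(A)-\nabla u(\bar z)|\leqslant|A-\bar z|_h\sup_{\mathcal T}\big(h^{1/2}|\nabla_v\nabla u|+h^{3/2}|\nabla^2u|\big).$$
Thus (14) holds with
$$\Xi=h^{-2s}|\Delta|^2+h^{-p-1}|N_h|+h^{-p-1/2}|M_h|\,|A-\bar z|_h.$$
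The moment bounds on $\Xi$ follow from (4) and (6). $\blacksquare$

*Proof of Lemma 8. Summation of the short-time terms.*

The first part of $S(\alpha)$ is of order $h^p$, $h^p\log(2/h)$ or $h^{p-1+3\alpha/2}$, according as $\alpha$ is greater than, equal to or less than $\frac23$. In the last case,
$$p-1+\tfrac32\alpha-\alpha s\geqslant(p-1)(1-\alpha)\geqslant0.$$
If $\alpha=\frac23$ and $p>1$, then $\alpha s\leqslant\frac{2p+1}3<p$, so $h^{\alpha s}$ absorbs the logarithm.

The second part is of order $h^{2s-1}$, $h^{2s-1}\log(2/h)$ or $h^{2s-3+3\alpha/2}$, according as $\alpha$ is greater than, equal to or less than $\frac43$. Here $2s-1\geqslant p$, and
$$2s-3+\tfrac32\alpha-\alpha s=(2-\alpha)(s-\tfrac32)\geqslant0.$$
If $\alpha=\frac43$, then $2s-1>\min\{p,\alpha s\}$ unless $(p,s)=(2,\frac32)$, so the logarithm is again absorbed. $\blacksquare$

*Proof of Lemma 9. Localized one-step error.*

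Choose $r>1$ with $r^2\theta<1$. By (14) and (15),
$$|(Q-P_h)u(z)|\leqslant C\kappa(t)\,\mathbb E\Big[\Xi\sup_{\mathcal T}[g]_{t,r}\Big].$$
Let $\Omega_0$ be the event $\{|Y-\bar z|_t+|\Delta|_t\leqslant1\}$. Since $|w|_t\leqslant h^{\varepsilon/2}|w|_h$, inequality (6) with a high moment gives $\mathbb P(\Omega_0^c)\leqslant Ch^{2p}\langle z\rangle^K$. As $[g]_{t,r}\leqslant C\langle\cdot\rangle^\ell$, the event $\Omega_0^c$ contributes at most $Ch^p\langle z\rangle^K$ to the expectation.

On $\Omega_0$, inequality (9) applied to $g^r$ gives $\sup_{\mathcal T}[g]_{t,r}\leqslant C[g]_{t,r^2}(Y)$. The $L^{r^2}$ norm of $[g]_{t,r^2}(Y)$ equals $[g]_{t+h,r^2}(z)$. Write $g^{r^2}=g^{r^2\theta}g^{r^2(1-\theta)}$ and use Hölder's inequality with exponent $1/(r^2\theta)$. This gives $[g]_{t+h,r^2}\leqslant C\langle z\rangle^K(P_{t+h}g)^\theta$. Since $\Xi$ has all moments, we conclude that
$$
|(Q-P_h)u|\leqslant C\kappa(t)\langle z\rangle^K\big((P_{t+h}g)^\theta+h^p\big).
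$$

Now apply Hölder's inequality, first to the time average and then to the expectation:
$$
\big\|\mathcal A_N\big(\langle\cdot\rangle^K(P_{t+h}g)^\theta\big)\big\|_2\leqslant\big\|\mathcal A_N\langle\cdot\rangle^{K/(1-\theta)}\big\|_2^{1-\theta}\,\|\mathcal A_NP_{t+h}g\|_2^\theta .
$$
The first factor is bounded by Lemma 2. By Lemma 2 and the invariance of $\pi$, we have $P_{t+h-\tau}g/C\in\mathcal G_a$ for some $C\geqslant1$. The second factor is therefore at most $C\Theta(a)^\theta$. $\blacksquare$

*Proof of Lemma 11. Innovation coupling for stochastic gradients.*

Let $\zeta=(\nabla U(x)-b(x,\omega))/\sqrt{2\gamma}$. It is centred, independent of $B$, and bounded by $a=C\langle z\rangle$. Put $\hat B_t=B_t+t\zeta$. By Bayes' formula, the conditional mean of $\zeta$ given $(\hat B_u)_{u\leqslant t}$ is $\mu_t=\Gamma(t,\hat B_t)$, where
$$
\Gamma(t,y)=\frac{\mathbb E[\zeta e^{\zeta\cdot y-t|\zeta|^2/2}]}{\mathbb E[e^{\zeta\cdot y-t|\zeta|^2/2}]}.
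$$
We have $\Gamma(0,0)=0$ and $|\Gamma|\leqslant a$. The derivatives of $\Gamma$ are covariances under the tilted law, so $|\nabla_y\Gamma|\leqslant Ca^2$ and $|\partial_t\Gamma|\leqslant Ca^3$. Hence, for $t\leqslant h$,
$$\|\mu_t\|_r\leqslant C_r\min\{\langle z\rangle,h^{1/2}\langle z\rangle^3\}.$$

The process $B_t'=\hat B_t-\int_0^t\mu_u\,\mathrm du$ is a continuous martingale in the filtration of $\hat B$, with quadratic variation $tI$. By Lévy's theorem it is a Brownian motion. Let $z_t$ solve (1) from $z$ driven by $B'$, and set $Y=z_h$. In the difference of the velocities the term $t\zeta$ cancels:
$$
\tilde v_t-v_t=\int_0^t\Big(b(x,\omega)-b(\tilde x_u,\omega)+\nabla U(x_u)-\nabla U(x)-\gamma(\tilde v_u-v_u)+\sqrt{2\gamma}\,\mu_u\Big)\mathrm du.
$$
The two force differences have $L^r$ norm at most $C_rh\langle z\rangle$. By Gronwall's inequality,
$$\|\tilde z_h-Y\|_r\leqslant C_r\min\{h\langle z\rangle,h^{3/2}\langle z\rangle^3\}.$$

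By (20), the same bound holds for $\Delta=\tilde Z_1-Y$ in $L^4$, and in every $L^r$ under admissibility with all moments. The mean $\mathbb E\Delta$ equals the mean local error of the full gradient version. By (3) to (5), it is therefore at most $C\min\{h^2\langle z\rangle^K,h^{3/2}\langle z\rangle\}$. Taking $N_h=\mathbb E\Delta$, $M_h=\Delta-N_h$ and $R_h=0$ gives order $(1,\frac32)$.

In SG-EM and SG-UBU, the force enters linearly and is evaluated once, at a point independent of $\omega$. This gives the first condition in (20). The other two hold in every $L^r$ by the first-order bounds in the proof of Lemma 1, applied to the uniformly Lipschitz forces $b(\cdot,\omega)$. $\blacksquare$
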